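\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{Remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\ind}{\mathbf 1}

\title{Transfer Discriminant Analysis with Non-Gaussian Domain Deviations: Minimax Error and the Joint Value of Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how far weighted transfer classifiers can be improved in the shared-signal model of Zhang, Fan, Luo and Hu (2026), where each mean difference is a fixed common vector plus a random deviation with i.i.d.\ coordinates. We assume Gaussian observations, a fixed number of domains, sample sizes proportional to the dimension, and randomly oriented covariance spikes. For arbitrary deviation laws with four moments, we find the limiting minimax error over all classifiers and attain it without knowing the laws. Optimal linear weighting is minimax if and only if every deviation law is Gaussian. For a Gaussian target deviation, we then study the value of a set of sources, which is additive under linear weighting. Every set function in an explicit semidefinite cone is approximately realized when the source samples are large, and no other function arises in the limit of small source deviations and sampling noise. The cone is polyhedral exactly when there are at most three sources. In particular, for any upward closed family of sets of two or more sources, there is a model in which these sets give error near $0$, while every other set, and linear weighting of all the sources, gives error near $1/2$.
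\end{abstract}

\section{Introduction}

Linear discriminant analysis (LDA) goes back to \citet{fisher}. When the dimension and the sample size are of the same order, the error in its estimated direction does not vanish, and the rule stays away from the Bayes error; see \citet{bickel} and \citet{dobriban}. Data from related populations can then lower the limiting error by a constant amount.

A natural way to use such data is to take a weighted sum of directions estimated in the different domains. \citet{auddy} derived the optimal weights for regularized LDA with correlated random effects. For isotropic noise and a rotation-invariant prior on the means, \citet{nguyen} found by the cavity method that linear weighting attains the supervised Bayes risk. Minimax rates for multi-source estimation with bounded biases are studied by \citet{chakraborty}.

Our starting point is the work of \citet{zflh}. They write the mean difference in domain $k$ as
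\[
\bm\mu_k=\bar{\bm\mu}+\bm\delta_k,
\]
with a deterministic shared signal $\bar{\bm\mu}$ and independent deviations $\bm\delta_k$ that have i.i.d.\ coordinates. Under spiked covariances, they obtain the limiting errors and the optimal weights of two transfer classifiers, TLDA-O and TLDA-E, which we call TLDA jointly. The deviations may have any law with four moments, but only their variances enter the limits. When the spikes are orthogonal to the shared signal, each source contributes its own precision, and these precisions add up.

A variance can be a poor summary of a deviation. Suppose that the rescaled deviations of two sites take the values $\pm1$ and $\pm2$. In each coordinate, the difference between the sites does not involve $\bar{\bm\mu}$, and it identifies both deviations. Two large samples then determine the shared signal almost exactly, although no weighted sum of their means does. This raises two questions. What is the smallest error that any classifier can guarantee? How can that error depend on the set of available sources?

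We study both questions for Gaussian observations and randomly oriented spikes. Theorem~\ref{thm:minimax} gives the limiting minimax error and a classifier that attains it without knowing any parameter. Theorem~\ref{thm:gauss} shows that TLDA is minimax only for Gaussian deviations, and gives the range of possible improvements at fixed variances. The main result is Theorem~\ref{thm:value}, in which the target deviation is Gaussian. It identifies a convex cone of set functions whose members can all be approximated by the values of sets of large sources. It also shows that nothing else occurs in the limit of small source errors. By Theorem~\ref{thm:cone}, no finite list of linear inequalities describes this cone once there are four sources. One consequence is that, for any $q\ge2$, there are independent and identically distributed sources of which any $q$ give almost perfect classification and any $q-1$ are almost useless.

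Several of our tools are classical. The reduction to a scalar Bayes problem follows \citet{robbins} and \citet{donoho}; see \citet{greenshtein} and \citet{dicker} for empirical Bayes classification in one domain. Characterizations of the normal law by the optimality of linear estimators are the subject of \citet{klr}. The closest results to Theorems~\ref{thm:value} and~\ref{thm:cone} concern the location estimator of \citet{pitman}. \citet{madiman} and \citet{kagan} showed that its inverse variance is fractionally superadditive over independent samples, and that its variance times the size of an i.i.d.\ sample is nonincreasing. We determine all the closed constraints on these variances. The known ones turn out to be complete for identical laws and for three sources, and incomplete for four. Our construction borrows zero-sum masks from secret sharing and secure aggregation \citep{benaloh,bonawitz}. Here the sources are independent, and the fine digits of the unknown signal supply the masks. The failure of polyhedrality parallels a theorem of \citet{matus} on entropy, and we prove it through a conditional inequality, as \citet{kaced} did for entropy.

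Section~\ref{sec:main} describes the model. Subsection~\ref{sec:minimax} treats the minimax error, and Subsection~\ref{sec:value} treats the value of sets of sources. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. The proofs are collected in the Appendix.

\paragraph{Notation.}
We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ for the Euclidean or spectral norm. The standard normal distribution function is $\Phi$, and $\phi_t$ is the density of $N(0,t)$. A point mass counts as Gaussian. We put $\mmse(X\mid W)=\E\{X-\E(X\mid W)\}^2$. A family of subsets of $[m]$ is upward closed if it contains every superset of each of its members. For a set function $v$, we shorten $v(\{1,2\})$ to $v(12)$.

\section{Transfer learning with non-Gaussian deviations}\label{sec:main}

There are $m=K-1\ge1$ source domains, and domain $K$ is the target. Domain $k$ has class means $\bm\mu_{\pm1,k}\in\R^p$, covariance matrix $\bm\Sigma_k$, and class sample sizes $n_{k,\pm}$ with sum $n_k$. Let $\bm\mu_k=\bm\mu_{+1,k}-\bm\mu_{-1,k}$, and let $\widehat{\bm\mu}_k$ be its sample version.

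\begin{assumption}\label{as1}
The number $K$ is fixed, and $p/n_{k,\pm}\to\gamma_{k,\pm}\in(0,\infty)$ as $p\to\infty$. Given the means and covariance matrices, the observations are independent, and those of class $y$ in domain $k$ have law $N(\bm\mu_{y,k},\bm\Sigma_k)$.
\end{assumption}

\begin{assumption}\label{as2}
We have $\bm\mu_k=\bar{\bm\mu}+\bm\delta_k$, where $\bar{\bm\mu}$ is deterministic and $\|\bar{\bm\mu}\|=\rho$ for a fixed $\rho>0$. The coordinates of $\bm\delta_1,\dots,\bm\delta_K$ are all independent. Those of $\sqrt p\,\bm\delta_k$ have a fixed law $G_k$ with mean zero, variance $\alpha_k^2\ge0$ and finite fourth moment. The midpoints $(\bm\mu_{+1,k}+\bm\mu_{-1,k})/2$ are unrestricted and may depend on the deviations.
\end{assumption}

\begin{assumption}\label{as3}
For each $k$,
\[
\bm\Sigma_k=\sigma_k^2\,\bm O\Bigl(\bm I_p+\sum_{j=1}^{r_k}\lambda_{j,k}\bm v_{j,k}\bm v_{j,k}^\top\Bigr)\bm O^\top,
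\]
where $\sigma_k>0$, $r_k\ge0$ and $\lambda_{j,k}>-1$ are fixed, and the deterministic vectors $\bm v_{j,k}$ are orthonormal within each domain. The matrix $\bm O$ is uniformly distributed on the orthogonal group and is independent of the means.
\end{assumption}

\begin{Remark}
Assumption~\ref{as3} allows common or domain-specific spikes, with any alignment across domains. The rotation makes them asymptotically orthogonal to $\bar{\bm\mu}$, as in both simulation designs of \citet{zflh}. This restricts their model, and it isolates the effect of the deviations. Subsection~\ref{sec:spikes} returns to arbitrary spike directions.
\end{Remark}

Let $\Err(\widehat y)$ be the probability that a classifier $\widehat y$ mislabels a new target observation with equal class priors, given the parameters and the training data. For the rule $\mathrm{sign}(\widehat{\bm d}^\top\bm x+\widehat b)$, it equals
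\begin{equation}\label{eq:err}
\frac12\sum_{y=\pm1}\Phi\Biggl(-\frac{y(\widehat{\bm d}^\top\bm\mu_{y,K}+\widehat b)}{\sqrt{\widehat{\bm d}^\top\bm\Sigma_K\widehat{\bm d}}}\Biggr).
\end{equation}
For a set $S\subseteq[m]$ of sources, put $S^+=S\cup\{K\}$ and
\[
\Err_p^*(S)=\inf_{\widehat y}\,\sup\,\E\,\Err(\widehat y).
\]
The supremum is over the shared signal and the midpoints. The infimum is over all classifiers, linear or not, that are trained on the domains in $S^+$. They may use $\rho$, the laws $G_k$ and the matrices $\bm\Sigma_k$.

\subsection{Minimax error}\label{sec:minimax}

The limit is described by a single coordinate. Put $t_k=\sigma_k^2(\gamma_{k,+}+\gamma_{k,-})$. Let $\theta\sim\pi$, $\xi_k\sim G_k$ and $z_k\sim N(0,1)$ be independent, and set
\[
N_k=\xi_k+\sqrt{t_k}\,z_k,\qquad Y_k=\theta+N_k,\qquad \eta=\theta+\xi_K.
\]
Define
\[
r_S(\pi)=\mmse\bigl(\eta\mid (Y_k)_{k\in S^+}\bigr),\qquad
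R(S)=\sup_{\pi:\,\E\theta^2\le\rho^2}r_S(\pi),\qquad
\mathcal E(x)=\Phi\Biggl(-\frac{\sqrt{\rho^2+\alpha_K^2-x}}{2\sigma_K}\Biggr).
\]

We next construct a classifier. Fix an enumeration $h_1,h_2,\dots$ of the functions $\cos(\bm q^\top\bm y)$ and $\sin(\bm q^\top\bm y)$ on $\R^{S^+}$, where $\bm q$ has rational entries. Set aside $\lfloor\sqrt p\rfloor$ target observations from each class, and call their means $\widetilde{\bm\mu}_{\pm1}$. From the other data, compute $\bm Y_k=\sqrt p\,\widehat{\bm\mu}_k$ for $k\in S^+$. Let $\bm\Pi$ be the orthogonal projection onto the span of $\bm Y_K$ and the vectors
\[
\bigl(h_j((Y_{k,i})_{k\in S^+})\bigr)_{i\le p},\qquad j\le p^{1/4}.
\]
The classifier is
\begin{equation}\label{eq:rule}
\widehat y(\bm x)=\mathrm{sign}\Bigl\{(\widetilde{\bm\mu}_{+1}-\widetilde{\bm\mu}_{-1})^\top\bm\Pi\Bigl(\bm x-\frac{\widetilde{\bm\mu}_{+1}+\widetilde{\bm\mu}_{-1}}2\Bigr)\Bigr\}.
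\end{equation}

\begin{theorem}\label{thm:minimax}
Under Assumptions~\ref{as1}--\ref{as3}, for every $S\subseteq[m]$,
\[
\Err_p^*(S)\to\mathcal E(R(S)).
\]
The worst-case expected error of the classifier \eqref{eq:rule} has the same limit.
\end{theorem}

\begin{Remark}
The rule \eqref{eq:rule} uses no model parameter and is linear in the test point. Its direction is a nonlinear function of the sample means. The supremum over $\pi$ appears because $\bar{\bm\mu}$ is deterministic, so the empirical law of its coordinates can be chosen against the classifier.
\end{Remark}

To compare this limit with linear weighting, define
\[
a_0=\frac1{\rho^2}+\frac1{\alpha_K^2+t_K},\qquad
a_\lin(S)=\sum_{k\in S}\frac1{\alpha_k^2+t_k},
\]
\[
R_\lin(a)=\frac{\alpha_K^2t_K}{\alpha_K^2+t_K}+\Bigl(\frac{t_K}{\alpha_K^2+t_K}\Bigr)^2\frac1{a_0+a}.
\]
Corollaries~1 and~2 of \citet{zflh} give the limiting error of TLDA with oracle weights and corrected intercept, for distinct supercritical spikes. Under Assumption~\ref{as3}, both formulas reduce to $\mathcal E(R_\lin(a_\lin(S)))$, as checked in Appendix~\ref{app:gauss}. We call this number the TLDA limit.

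\begin{theorem}\label{thm:gauss}
Under Assumptions~\ref{as1}--\ref{as3},
\[
R_0(S):=\Bigl(\frac1{\rho^2}+\sum_{k\in S^+}\frac1{t_k}\Bigr)^{-1}\le R(S)\le R_\lin(a_\lin(S)).
\]
The second inequality is an equality, so that the TLDA limit is minimax, if and only if $G_k$ is Gaussian for every $k\in S^+$. As the laws vary with their variances fixed, $R(S)$ takes every value in $(R_0(S),R_\lin(a_\lin(S))]$.
\end{theorem}

\begin{Remark}
The TLDA limit is therefore the best guarantee that can be stated in terms of variances alone. A single non-Gaussian law makes it improvable, uniformly over the shared signal. At the other end of the range, the source deviations cost nothing, however large their variances are.
\end{Remark}

\subsection{Value of a set of sources}\label{sec:value}

In this subsection $G_K$ is Gaussian, and the source laws are arbitrary. Define the \emph{value} $a(S)$ of a set of sources by
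\[
R(S)=R_\lin(a(S)).
\]
It is the precision that one source with a Gaussian deviation would need in order to give the same minimax error as $S$. Lemma~\ref{lem:sandwich} shows that it is well defined and that
\begin{equation}\label{eq:range}
a_\lin(S)\le a(S)\le\sum_{k\in S}1/t_k.
\end{equation}
We also need Pitman's estimator of $\theta$ and its variance,
\[
\widehat\theta_S=Y_k-\E\bigl(N_k\mid (N_l-N_k)_{l\in S}\bigr),\qquad
V(S)=\mmse\bigl(N_k\mid (N_l-N_k)_{l\in S}\bigr).
\]
Neither depends on the choice of $k\in S$, and $\widehat\theta_S$ is a statistic because $N_l-N_k=Y_l-Y_k$. We set $1/V(\varnothing)=0$.

Let $\mathcal C_m$ be the set of functions $v$ on the subsets of $[m]$ with the following property. There are mutually orthogonal Euclidean spaces $H_1,\dots,H_m$ and vectors $\bm s_T$ such that
\begin{equation}\label{eq:cone}
\bm s_T\in\bigoplus_{k\in T}H_k,\qquad
\langle\bm s_T,\bm s_S\rangle=v(T)\quad\text{for all }T\subseteq S\subseteq[m].
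\end{equation}
Membership in $\mathcal C_m$ is a semidefinite feasibility problem, with one Gram matrix for each source.

\begin{theorem}\label{thm:value}
Suppose that Assumptions~\ref{as1}--\ref{as3} hold and that $G_K$ is Gaussian. Fix $\rho$ and the parameters of the target.
\begin{enumerate}
\item[(i)] For any source laws, $1/V\in\mathcal C_m$. Let $a_\varepsilon$ be the value when $\xi_k$ is replaced by $\varepsilon\xi_k$ and $t_k$ by $\varepsilon^2t_k$ for all $k\le m$. Then $\varepsilon^2a_\varepsilon(S)\to1/V(S)$ as $\varepsilon\to0$, for every $S$.
\item[(ii)] Let $v\in\mathcal C_m$ satisfy $v(\{k\})>0$ for all $k$, and let $\delta>0$. There are centered laws $G_1,\dots,G_m$ with variances $\alpha_k^2=1/v(\{k\})$, and a number $t_0>0$, such that
\[
v(S)-\delta\le1/V(S)\le a(S)\le v(S)+\delta\qquad\text{for all }S\subseteq[m]
\]
whenever $\max_{k\le m}t_k\le t_0$. Each $G_k$ has a positive continuous density and sub-Gaussian tails, and is within Kolmogorov distance $\delta$ of $N(0,\alpha_k^2)$.
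\item[(iii)] A function of the form $v(S)=v_{|S|}$, with $v_0=0$ and $v_1>0$, belongs to $\mathcal C_m$ if and only if $v_j/j$ is nondecreasing. For such a function, one can take $G_1=\dots=G_m$ in (ii).
\end{enumerate}
In particular, the closure of the set of all functions $1/V$ is exactly $\mathcal C_m$.
\end{theorem}

\begin{Remark}
The variances in (ii) fix the values of the single sources, which is all that TLDA uses. Since $t_k$ is proportional to $p/n_k$, the condition $t_k\le t_0$ asks for large source samples. Some condition of this kind is necessary by \eqref{eq:range}. Part (iii) is a converse to the monotonicity theorem of \citet{kagan}: every finite positive sequence $V_j$ with $jV_j$ nonincreasing is a limit of sequences of Pitman variances for i.i.d.\ samples.
\end{Remark}

A set function is fractionally superadditive if, for every $S$,
\begin{equation}\label{eq:fs}
v(S)\ge\sum_{T\subseteq S}c_Tv(T)\quad\text{whenever }c_T\ge0\text{ and }\sum_{T\ni k}c_T=1\text{ for all }k\in S.
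\end{equation}
This is the constraint on $1/V$ recalled in the Introduction. The next result compares it with the full set of constraints.

\begin{theorem}\label{thm:cone}
For $m\le3$, the cone $\mathcal C_m$ is polyhedral and consists of all nonnegative functions with $v(\varnothing)=0$ that satisfy \eqref{eq:fs}. For $m\ge4$, it is not polyhedral. Its members then satisfy
\begin{equation}\label{eq:new}
5v(12)+2v(13)+2v(24)\le4v(123)+4v(124),
\end{equation}
which does not follow from \eqref{eq:fs} and nonnegativity.
\end{theorem}

\section{Examples}\label{sec:examples}

\subsection{Sparse deviations}

Suppose that each deviation coordinate is zero with probability $1-q$ and is Gaussian otherwise:
\begin{equation}\label{eq:sparse}
G_k=(1-q)N(0,0)+qN(0,\alpha_k^2/q),\qquad 0<q\le1.
\end{equation}
These laws cover the whole range in Theorem~\ref{thm:gauss}. The first simulation of \citet{zflh} corresponds to $\rho=\sigma_k=1$, $t_k=2$ and $(\alpha_1,\alpha_2,\alpha_3)=(0.2,0.5,1)$. With these parameters, the TLDA limit is about $0.297$ for every $q$. The minimax error equals it at $q=1$ and tends to $\Phi(-\sqrt{0.4})\approx0.264$ as $q\to0$.

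\subsection{Sources that are useful only together}

With large source samples, the gap can be as wide as possible, and the useful sets of sources can be prescribed.

\begin{corollary}\label{cor:access}
Let $\mathcal A$ be an upward closed family of subsets of $[m]$, each with at least two elements, and let $\delta>0$. There is a model satisfying Assumptions~\ref{as1}--\ref{as3}, with $\bm\Sigma_k=\bm I_p$, balanced classes, and sources of equal size and equal deviation variance, in which
\[
\lim_{p\to\infty}\Err_p^*(S)\le\delta\quad(S\in\mathcal A),\qquad
\lim_{p\to\infty}\Err_p^*(S)\ge\tfrac12-\delta\quad(S\notin\mathcal A),
\]
and the TLDA limit with all $m$ sources is at least $1/2-\delta$. If $\mathcal A=\{S:|S|\ge q\}$ with $q\ge2$, the sources can have the same deviation law.
\end{corollary}

\begin{Remark}
\citet{zflh} propose automatic source selection as a further problem. Corollary~\ref{cor:access} shows that the gains from single sources, or from groups of any bounded size, do not in general reveal which sources are useful.
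\end{Remark}

\subsection{Arbitrary spike directions}\label{sec:spikes}

The improvement from Pitman's estimator does not depend on the random rotation. Suppose that all domains have the same spiked covariance matrix $\bm\Sigma$, with noise level $\sigma^2$ and deterministic spike directions. TLDA-O uses $\widehat{\bm d}=\widehat{\bm\Sigma}^{-1}\sum_kw_k\widehat{\bm\mu}_k$, where $\widehat{\bm\Sigma}$ is $\bm\Sigma$ with each spike direction replaced by an eigenvector of the pooled within-class sample covariance matrix. Its intercept centers the score at the target sample midpoint and adds a deterministic correction. Its oracle source weights have the form
\begin{equation}\label{eq:weights}
w_k=\frac{w_0}{(\alpha_k^2+t_k)\,a_\lin([m])},\qquad k\le m.
\end{equation}

\begin{proposition}\label{prop:spikes}
In this setting, let Assumptions~\ref{as1} and~\ref{as2} hold, and let the weights be deterministic, bounded and of the form \eqref{eq:weights}. Replace $\sum_{k\le m}w_k\widehat{\bm\mu}_k$ by $w_0\widehat{\bm\theta}/\sqrt p$, where $\widehat{\bm\theta}$ applies $\widehat\theta_{[m]}$ to each coordinate of $(\sqrt p\,\widehat{\bm\mu}_k)_{k\le m}$. Then both numerators in \eqref{eq:err} change by $o_p(1)$, and $\widehat{\bm d}^\top\bm\Sigma\widehat{\bm d}$ decreases by
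\[
\frac{w_0^2}{\sigma^2}\Bigl\{\frac1{a_\lin([m])}-V([m])\Bigr\}+o_p(1).
\]
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

We have found the limiting minimax error in the shared-signal model with Gaussian observations and randomly oriented spikes. Linear weighting attains it exactly when the deviations are Gaussian. For other source laws, the value of a set of sources need not be additive. With a Gaussian target deviation, its possible forms in the limit of small source errors are described by the cone $\mathcal C_m$.

Three questions remain open. We have not determined the minimax error when the spikes are aligned with the shared signal. We have not described all value functions at a fixed size of the source errors, where Theorem~\ref{thm:value} gives only the constructive direction. Finally, our laws oscillate on a fine scale, and we give no bound on the source sample sizes that they require.

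\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

Fix $S$. The index $k$ ranges over $S^+$, and $Y=(Y_k)_{k\in S^+}$. We begin with a continuity property.

\begin{lemma}\label{lem:cont}
The risk $r_S(\pi)$ is jointly continuous in $\pi$ and the $G_k$, for weak convergence, and in the $t_k>0$. Hence the supremum defining $R(S)$ is attained, and $R(S)$ is weakly continuous in the $G_k$.
\end{lemma}

\begin{proof}
For $j=0,1,2$, put
\[
p_j(\bm y)=\E\Bigl[\Bigl(\frac{y_K-\eta}{\sqrt{t_K}}\Bigr)^j\prod_k\phi_{t_k}(y_k-\theta-\xi_k)\Bigr].
\]
For each $\bm y$, these quantities are continuous in the stated arguments, and $p_0(\bm y)>0$. Since $\eta=Y_K-\sqrt{t_K}z_K$,
\[
\frac{r_S(\pi)}{t_K}=\int\Bigl(p_2-\frac{p_1^2}{p_0}\Bigr)=1-\int\frac{p_1^2}{p_0}.
\]
Both integrands are nonnegative, so Fatou's lemma gives both lower and upper semicontinuity. The last two claims follow because $\{\pi:\E\theta^2\le\rho^2\}$ is weakly compact.
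\end{proof}

\paragraph{A comparison law.}
Write $\bm Y_k=\sqrt p\,\widehat{\bm\mu}_k$ and $\bm\xi_k=\sqrt p\,\bm\delta_k$. Let $\widehat t_k=\sigma_k^2(p/n_{k,+}+p/n_{k,-})\to t_k$, where we count only the observations used in $\widehat{\bm\mu}_k$. Let $\bm\theta$ be a possibly random vector that determines $\bar{\bm\mu}$, is independent of $\bm O$ and the deviations, and satisfies $\E\|\bm\theta-\sqrt p\,\bar{\bm\mu}\|^2=O(1)$.

Under the true law $\mathbb P$, given $\bm\theta$, $\bm O$ and the deviations, the $\bm Y_k$ are independent with laws $N(\sqrt p\,\bar{\bm\mu}+\bm\xi_k,\widehat t_k\bm\Sigma_k/\sigma_k^2)$. Define $\mathbb Q$ by replacing these conditional laws with $N(\bm\theta+\bm\xi_k,\widehat t_k\bm I_p)$. Then
\[
\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac12\sum_{j,k}\{\lambda_{j,k}-\log(1+\lambda_{j,k})\}+\sum_k\frac{\E\|\bm\theta-\sqrt p\,\bar{\bm\mu}\|^2}{2\widehat t_k}=O(1).
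\]
For every event $F$, we have $\mathbb P(F)\log\{1/\mathbb Q(F)\}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$. Therefore
\begin{equation}\label{eq:contig}
\mathbb Q(F_p)\to0\quad\text{implies}\quad\mathbb P(F_p)\to0.
\end{equation}
Under $\mathbb Q$, the matrix $\bm O$ is independent of $\bm\theta$, the deviations and the $\bm Y_k$. Thus any function $\bm u$ of these variables with $\|\bm u\|=O_p(1)$ satisfies $\bm u^\top\bm O\bm v_{j,K}=o_p(1)$, and so
\begin{equation}\label{eq:generic}
\bm u^\top\bm\Sigma_K^{\pm1}\bm u=\sigma_K^{\pm2}\|\bm u\|^2+o_p(1).
\end{equation}

\paragraph{Lower bound.}
Let $\pi$ have bounded support and second moment $\rho^2$. Draw $\theta_1,\dots,\theta_p$ independently from $\pi$, and put $\bar{\bm\mu}=\rho\bm\theta/\|\bm\theta\|$, with any convention if $\bm\theta=\bm0$. Then
\[
\E\|\bm\theta-\sqrt p\,\bar{\bm\mu}\|^2=\E(\|\bm\theta\|-\rho\sqrt p)^2\le\frac{\E(\|\bm\theta\|^2-p\rho^2)^2}{p\rho^2}=O(1).
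\]
Choose the class means $\bm\mu_{+1,k}=(n_{k,-}/n_k)\bm\mu_k$ and $\bm\mu_{-1,k}=-(n_{k,+}/n_k)\bm\mu_k$. An orthogonal transformation of the sample indices turns the data of domain $k$ into a multiple of $\bm Y_k$ and $n_k-1$ vectors with law $N(\bm0,\bm\Sigma_k)$. Given $\bm O$, these vectors are independent of everything else. Let $\mathcal F$ be generated by them, $\bm O$, the $\bm Y_k$, and any randomization used by the classifier.

We work under $\mathbb Q$. Put $\bm\eta=\bm\theta+\bm\xi_K$, $\bm u=\E(\bm\eta\mid\mathcal F)/\sqrt p$ and $\bm\zeta=\bm\eta/\sqrt p-\bm u$. The $p$ coordinates are independent copies of the scalar model with noise variances $\widehat t_k$. By Chebyshev's inequality and Lemma~\ref{lem:cont},
\begin{equation}\label{eq:unorm}
\|\bm u\|^2=\rho^2+\alpha_K^2-r_S(\pi)+o_p(1).
\end{equation}
The conditional covariance matrix $\bm C$ of $\bm\zeta$ is diagonal, and $\E\,\mathrm{tr}(\bm C^2)\le\E\eta^4/p$. If $\bm\zeta'$ is a conditionally independent copy of $\bm\zeta$, it follows that
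\begin{equation}\label{eq:replica}
\E(\bm\zeta^\top\bm\Sigma_K^{-1}\bm\zeta')^2\le\|\bm\Sigma_K^{-1}\|^2\,\E\,\mathrm{tr}(\bm C^2)\to0.
\end{equation}

Let $\psi:\R^p\to[0,1]$ be any $\mathcal F$-measurable test, let $|c|\le1$, and put $\nu=N(c\bm u,\bm\Sigma_K)$. Let $\ell_{\bm\zeta}$ be the density of $N(c(\bm u+\bm\zeta),\bm\Sigma_K)$ with respect to $\nu$, and set $\Delta(\bm\zeta)=\int\psi(\ell_{\bm\zeta}-1)\,d\nu$. For $b>0$, put $\chi(\bm\zeta)=\mathrm{sign}\{\Delta(\bm\zeta)\}\ind_{\{\|\bm\zeta\|\le b\}}$. The Cauchy--Schwarz inequality in $L^2(\nu)$ gives
\begin{align*}
\bigl\{\E(|\Delta(\bm\zeta)|\ind_{\{\|\bm\zeta\|\le b\}}\mid\mathcal F)\bigr\}^2
&\le\int\bigl[\E\{\chi(\bm\zeta)(\ell_{\bm\zeta}-1)\mid\mathcal F\}\bigr]^2d\nu\\
&=\E\bigl\{\chi(\bm\zeta)\chi(\bm\zeta')(e^{c^2\bm\zeta^\top\bm\Sigma_K^{-1}\bm\zeta'}-1)\mid\mathcal F\bigr\}\\
&\le C_b\,\E(|\bm\zeta^\top\bm\Sigma_K^{-1}\bm\zeta'|\mid\mathcal F).
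\end{align*}
By \eqref{eq:replica} and $\|\bm\zeta\|=O_p(1)$, we obtain $\Delta(\bm\zeta)=o_p(1)$.

We also have $\|\bm\mu_K-\bm u-\bm\zeta\|=o_p(1)$. Hence replacing $\bm\mu_K$ by $\bm u$ in the two class means changes the error of any classifier by $o_p(1)$. After this replacement, the Bayes error is $\Phi(-\sqrt{\bm u^\top\bm\Sigma_K^{-1}\bm u}/2)$. By \eqref{eq:generic} and \eqref{eq:unorm},
\[
\Err(\widehat y)\ge\mathcal E(r_S(\pi))-o_p(1).
\]
This holds under $\mathbb P$ as well, by \eqref{eq:contig}. Taking expectations gives $\liminf\Err_p^*(S)\ge\mathcal E(r_S(\pi))$.

The priors used here are weakly dense in $\{\pi:\E\theta^2\le\rho^2\}$. Indeed, one can truncate a given prior and restore the second moment with an atom of vanishing mass. Lemma~\ref{lem:cont} now gives $\liminf\Err_p^*(S)\ge\mathcal E(R(S))$.

\paragraph{Upper bound.}
Take any sequence of shared signals and midpoints, and put $\bm\theta=\sqrt p\,\bar{\bm\mu}$. It suffices to consider subsequences along which the empirical law of the $\theta_i$ converges weakly. Its limit $\pi$ has second moment at most $\rho^2$.

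The span of the $h_j$ is dense in $L^2$ of any probability law, by uniqueness of the Fourier transform. So, for $\epsilon>0$, some finite combination $h$ of them satisfies
\[
\E\{\sqrt{t_K}z_K+h(Y)\}^2=\E\{Y_K+h(Y)-\eta\}^2\le r_S(\pi)+\epsilon\le R(S)+\epsilon.
\]
For large $p$, the vector with coordinates $Y_{K,i}+h((Y_{k,i})_k)$ lies in the range of $\bm\Pi$. Under $\mathbb Q$, write $\bm Y_K=\sqrt p\,\bm\mu_K+\widehat t_K^{1/2}\bm z_K$. Then
\[
\|\bm\mu_K-\bm\Pi\bm\mu_K\|^2\le\frac1p\sum_{i=1}^p\bigl\{\widehat t_K^{1/2}z_{K,i}+h((Y_{k,i})_k)\bigr\}^2\le R(S)+\epsilon+o_p(1).
\]
For the last step, the summands are independent with bounded variances. Since $h$ is bounded and Lipschitz, their means converge uniformly to a bounded continuous function of $\theta_i$.

As $\|\bm\mu_K\|^2=\rho^2+\alpha_K^2+o_p(1)$ and $\epsilon$ is arbitrary,
\begin{equation}\label{eq:proj}
\|\bm\Pi\bm\mu_K\|^2\ge\rho^2+\alpha_K^2-R(S)-o_p(1).
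\end{equation}
The constant on the right is positive, as one sees by estimating $\eta$ with a small multiple of $Y_K$. By \eqref{eq:contig}, both \eqref{eq:proj} and \eqref{eq:generic} with $\bm u=\bm\Pi\bm\mu_K$ hold under $\mathbb P$.

Given the parameters, the held-out observations are independent of $\bm\Pi$. Hence
\[
\E\|\bm\Pi(\widetilde{\bm\mu}_{\pm1}-\bm\mu_{\pm1,K})\|^2\le\|\bm\Sigma_K\|\,\frac{p^{1/4}+1}{\lfloor\sqrt p\rfloor}\to0.
\]
For the rule \eqref{eq:rule}, both numerators in \eqref{eq:err} are therefore $\|\bm\Pi\bm\mu_K\|^2/2+o_p(1)$, and the squared denominator is $\sigma_K^2\|\bm\Pi\bm\mu_K\|^2+o_p(1)$. By \eqref{eq:proj}, its error is at most $\mathcal E(R(S))+o_p(1)$. Errors are bounded, so the same bound holds in expectation. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}

Suppose first that $G_K$ is Gaussian. Given $(\theta,Y)$, the variable $\eta$ is then normal with mean $(t_K\theta+\alpha_K^2Y_K)/(\alpha_K^2+t_K)$ and variance $\alpha_K^2t_K/(\alpha_K^2+t_K)$. Hence
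\begin{equation}\label{eq:split}
r_S(\pi)=\frac{\alpha_K^2t_K}{\alpha_K^2+t_K}+\Bigl(\frac{t_K}{\alpha_K^2+t_K}\Bigr)^2\mmse(\theta\mid Y).
\end{equation}
If all the laws are Gaussian and $\pi=N(0,\rho^2)$, this equals $R_\lin(a_\lin(S))$. The posterior mean of $\eta$ is in that case
\[
\widetilde\eta=wY_K+(1-w)\widetilde\theta,\qquad
\widetilde\theta=\frac1{\rho^{-2}+a_\lin(S)}\sum_{k\in S}\frac{Y_k}{\alpha_k^2+t_k},
\]
for a constant $w\in(0,1)$. Under general laws, the risk of $\widetilde\eta$ depends only on second moments, and it is nondecreasing in $\E\theta^2$. Thus $R(S)\le R_\lin(a_\lin(S))$, with equality for Gaussian laws.

This also identifies the TLDA limit. The oracle error in \citet{zflh} is $\Phi(-\sqrt{\bm u^\top\bm A^{-1}\bm u}/2)$. When the spikes are orthogonal to $\bar{\bm\mu}$, their formulas read $u_k=\E(\eta Y_k)/\sigma_k^2$ and $A_{kl}=\sigma_K^2\E(Y_kY_l)/(\sigma_k^2\sigma_l^2)$, with $\E\theta^2=\rho^2$. So $\sigma_K^2\bm u^\top\bm A^{-1}\bm u=\E\widetilde\eta^2=\rho^2+\alpha_K^2-R_\lin(a_\lin(S))$.

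Conversely, suppose that $R(S)=R_\lin(a_\lin(S))$, and let $\pi$ attain $R(S)$. Then $\widetilde\eta$ attains the Bayes risk under $\pi$, so $\E(\eta\mid Y)=\widetilde\eta$ almost surely. Differentiating the density $p_0$ of $Y$ gives Tweedie's formula, $\E(\eta\mid Y=\bm y)=y_K+t_K\partial_{y_K}\log p_0(\bm y)$. By continuity,
\[
\partial_{y_K}\log p_0(\bm y)=-\frac{1-w}{t_K}\{y_K-\widetilde\theta(\bm y)\}\qquad\text{for all }\bm y.
\]
Hence $Y_K-\widetilde\theta$ has the law $N(0,t_K/(1-w))$. It is a sum of independent terms that include a nonzero multiple of every $\xi_k$, $k\in S^+$. By the theorem of \citet{cramer}, the independent summands of a Gaussian variable are Gaussian. So every $G_k$ is Gaussian.

To see that $R(S)\ge R_0(S)$, take $\pi=N(0,\rho^2)$ and condition also on all the $\xi_k$. Finally, the laws \eqref{eq:sparse} are weakly continuous in $q$. They are Gaussian at $q=1$, and they tend to point masses as $q\to0$. For point masses, the first paragraph gives $R(S)=R_0(S)$. Lemma~\ref{lem:cont} and the intermediate value theorem finish the proof. \qed

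\subsection{Proof of Theorem \ref{thm:value}}

We need four lemmas. For a nonempty set $S$ and independent errors $N_k$, put
\[
B(S)=\mmse\bigl(\theta\mid(\theta+N_k)_{k\in S}\bigr),\qquad\theta\sim N(0,1/a_0).
\]

\begin{lemma}\label{lem:sandwich}
If $G_K$ is Gaussian, then $a$ is well defined, $a(\varnothing)=0$, and for $S\ne\varnothing$,
\[
a_\lin(S)\le\frac1{V(S)}\le a(S)\le\frac1{B(S)}-a_0\le\sum_{k\in S}\frac1{t_k}.
\]
\end{lemma}

\begin{proof}
Theorem~\ref{thm:gauss} gives $a(\varnothing)=0$. The precision-weighted average of the $N_l$ has variance $1/a_\lin(S)$, and it differs from $N_k$ by a function of the differences. This proves the first inequality. Conditioning also on the $\xi_k$ gives $V(S)\ge(\sum_{k\in S}t_k^{-1})^{-1}>0$ and the last inequality.

The error $\widehat\theta_S-\theta$ is centered, has variance $V(S)$, and is independent of $(\theta,\xi_K,z_K)$. As in Appendix~\ref{app:gauss}, a linear combination of $\widehat\theta_S$ and $Y_K$ shows that $R(S)\le R_\lin(1/V(S))$. Under $\pi=N(0,\rho^2)$, the law of $\theta$ given $Y_K$ is normal with variance $1/a_0$. By translation, $\mmse(\theta\mid Y)=B(S)$, and \eqref{eq:split} gives $R(S)\ge R_\lin(1/B(S)-a_0)$. The function $R_\lin$ is continuous and strictly decreasing, so the remaining claims follow.
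\end{proof}

\begin{lemma}\label{lem:tv}
Suppose that the total variation distance between $(X_n,W_n)$ and $(X_n',W_n')$ tends to zero, and that $X_n$ and $X_n'$ have fourth moments at most $C$. Then $\mmse(X_n\mid W_n)-\mmse(X_n'\mid W_n')\to0$.
\end{lemma}

\begin{proof}
The square root of an mmse is a distance to a subspace of $L^2$. Clipping $X_n$ or $X_n'$ to $[-c,c]$ therefore changes it by at most $\sqrt C/c$. For the clipped variables, estimators can be taken in $[-c,c]$, so the two risks differ by at most $4c^2$ times the total variation distance. Let $n\to\infty$ and then $c\to\infty$.
\end{proof}

Write $\bm s_{T,k}$ for the component in $H_k$ of the vector $\bm s_T$ in \eqref{eq:cone}.

\begin{lemma}\label{lem:basic}
The set $\mathcal C_m$ is a closed convex cone. Its members satisfy \eqref{eq:fs} and
\begin{equation}\label{eq:pyth}
\|\bm s_S-\bm s_T\|^2=v(S)-v(T),\qquad T\subseteq S.
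\end{equation}
It contains $S\mapsto|S|\ind_{\{S\in\mathcal A\}}$ for every upward closed family $\mathcal A$.
\end{lemma}

\begin{proof}
The conditions \eqref{eq:cone} are linear in $v$ and in the Gram matrices $(\langle\bm s_{T,k},\bm s_{T',k}\rangle)_{T,T'\ni k}$. These range over positive semidefinite matrices, and their entries are bounded by $\max_Tv(T)$. This gives the first claim, and \eqref{eq:pyth} follows by expanding the square.

For weights as in \eqref{eq:fs}, put $\bm x=\sum_Tc_T\bm s_T$. Jensen's inequality in each $H_k$ gives $\|\bm x\|^2\le\sum_Tc_Tv(T)=\langle\bm x,\bm s_S\rangle$. Hence $0\le\|\bm s_S-\bm x\|^2\le v(S)-\sum_Tc_Tv(T)$. For the last claim, take $\bm s_T=\ind_{\{T\in\mathcal A\}}\sum_{k\in T}\bm e_k$ with unit vectors $\bm e_k\in H_k$.
\end{proof}

The next lemma is a standard form of Weyl's equidistribution theorem. Let $\mathbb T=\R/D\mathbb Z$ for a period $D>0$. Integrals over compact groups are taken with respect to the uniform probability measure.

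\begin{lemma}\label{lem:weyl}
Let $\bm\Lambda:\R^n\to\R^q$ be linear, and let $\mathbb H$ be the closure of its image in $\mathbb T^q$. If $F$ is continuous on $\R^n\times\mathbb T^q$ and $\sup_{\bm u}|F(\cdot,\bm u)|$ is integrable, then
\[
\int F(\bm x,L\bm\Lambda\bm x)\,d\bm x\to\int\!\!\int_{\mathbb H}F(\bm x,\bm u)\,d\bm u\,d\bm x\qquad(L\to\infty).
\]
\end{lemma}

\begin{proof}
Let $F=f(\bm x)\exp(2\pi i\bm\ell^\top\bm u/D)$ with $\bm\ell\in\mathbb Z^q$. If $\bm\Lambda^\top\bm\ell=\bm0$, both sides equal $\int f$. Otherwise the right side is zero, and the Riemann--Lebesgue lemma applies. The general case follows by taking Fej\'er means in $\bm u$ and using dominated convergence.
\end{proof}

\subsubsection*{Part (i)}

Put $e_S=\widehat\theta_S-\theta$. It is orthogonal to every square-integrable function of the differences within $S$. For $\varnothing\ne T\subseteq S$, the variable $e_T-e_S$ is such a function, so $\E(e_Te_S)=V(S)$. Thus $s_T=e_T/V(T)$ satisfies $\E(s_Ts_S)=1/V(T)$.

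Decompose the centered variable $s_T$ into the martingale differences
\[
s_{T,k}=\E(s_T\mid N_1,\dots,N_k)-\E(s_T\mid N_1,\dots,N_{k-1}).
\]
The spaces $H_k=\mathrm{span}\{s_{T,k}:T\subseteq[m]\}$ are mutually orthogonal. Since $s_T$ depends only on $(N_k)_{k\in T}$, independence gives $s_{T,k}=0$ for $k\notin T$. Hence $1/V\in\mathcal C_m$.

The limit follows from the diffuse-prior argument of \citet{girshick}. After rescaling, $V(S)$ becomes $\varepsilon^2V(S)$, and $B(S)$ becomes
\[
\varepsilon^2\,\mmse\bigl(N_k\mid(N_l-N_k)_{l\in S},\ \theta/\varepsilon+N_k\bigr),\qquad k\in S.
\]
The total variation distance between $((N_l)_l,\theta/\varepsilon+N_k)$ and $((N_l)_l,\theta/\varepsilon)$ tends to zero. By Lemma~\ref{lem:tv}, the displayed mmse tends to $V(S)$. Lemma~\ref{lem:sandwich} then gives $\varepsilon^2a_\varepsilon(S)\to1/V(S)$.

\subsubsection*{Part (ii)}

By Lemma~\ref{lem:sandwich}, it suffices to arrange, for a given $\epsilon>0$, that
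\begin{equation}\label{eq:goal}
V(S)<\frac1{v(S)}+\epsilon,\qquad B(S)>\frac1{a_0+v(S)}-\epsilon\qquad(S\ne\varnothing).
\end{equation}
Note that $v(S)>0$ by \eqref{eq:pyth}. In Steps 1--4 we omit the sampling noise, so that $N_k=\xi_k$.

\paragraph{Step 1: a Gaussian model with value $v$.}
Let $\bm Z$ be a standard Gaussian vector in $\bigoplus_kH_k$. For $k\in T$, put
\[
X_{T,k}=\frac{\langle\bm s_{T,k},\bm Z\rangle}{v(T)},\qquad X_T=\sum_{k\in T}X_{T,k},\qquad X_k=X_{\{k\}},\qquad\bar X_T=\frac1{|T|}\sum_{k\in T}X_k.
\]
The families $(X_{T,k})_{T\ni k}$ are independent across $k$, and $X_k\sim N(0,\alpha_k^2)$. For $\varnothing\ne T\subseteq S$, we have $\mathrm{Cov}(X_T,X_S)=1/v(S)=\mathrm{Var}(X_S)$. So $X_S$ is independent of the family $(X_T-X_S)_{T\subseteq S}$. For an independent $\theta\sim N(0,1/a_0)$, this gives
\begin{equation}\label{eq:ideal}
\mmse\bigl(\theta\mid(\theta+X_T)_{\varnothing\ne T\subseteq S}\bigr)=\frac1{a_0+v(S)}.
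\end{equation}
We shall build laws under which $S$ learns these variables and nothing more.

\paragraph{Step 2: the laws.}
Consider the pairs $(T,k)$ with $k\in T$ and $|T|\ge2$. Choose real numbers $\beta_{T,k}$ such that those with $k\ne\max T$ are jointly linearly independent over the rationals, and $\sum_{k\in T}\beta_{T,k}=0$ for every $T$. For integers $\ell_{T,k}$, it follows that
\begin{equation}\label{eq:relations}
\sum_{T,k}\ell_{T,k}\beta_{T,k}=0\quad\text{if and only if}\quad\ell_{T,k}\text{ is constant in }k\in T\text{ for every }T.
\end{equation}
This has two consequences, by Kronecker's theorem. The real multiples of $\bm\beta_k=(\beta_{T,k})_{T\ni k}$ are dense in their whole torus. The real multiples of $(\bm\beta_k)_{k\le m}$ are dense in the subgroup
\[
\mathbb H=\Bigl\{\bm u:\ \sum_{k\in T}u_{T,k}=0\text{ in }\mathbb T\text{ for every }T\Bigr\}.
\]

Let $\kappa>0$, and let the $Z_{T,k}$ be further independent standard normal variables. Define
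\[
C_{T,k}=X_{T,k}+\frac{D/4-X_k}{|T|}+\kappa Z_{T,k}\pmod D,\qquad
W_T=X_T-\bar X_T+\kappa\sum_{k\in T}Z_{T,k}.
\]
Then
\begin{equation}\label{eq:sum}
\sum_{k\in T}C_{T,k}=D/4+W_T\pmod D.
\end{equation}
The offset $D/4$ is needed only in part (iii).

Let $f_k(x,\bm\varphi)$ be the joint density of $X_k$ and $\bm C_k=(C_{T,k})_{T\ni k}$. It is $\phi_{\alpha_k^2}(x)$ times an average of translates of a fixed wrapped normal density in $\bm\varphi$. Hence it is positive and continuous, and
\begin{equation}\label{eq:dom}
f_k(x,\bm\varphi)+\|\nabla_{\bm\varphi}f_k(x,\bm\varphi)\|\le C\phi_{\alpha_k^2}(x).
\end{equation}
For a large number $L$, let $\xi_k$ have density proportional to
\[
f_k(x,L\bm\beta_kx).
\]
By Lemma~\ref{lem:weyl}, as $L\to\infty$ the normalizing constant tends to one, every moment of $\xi_k$ tends to that of $X_k$, and
\begin{equation}\label{eq:weak}
(\xi_k,L\bm\beta_k\xi_k)\to(X_k,\bm C_k)\quad\text{in distribution}.
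\end{equation}

\paragraph{Step 3: the bound on $V(S)$.}
For $|S|=1$, the bound follows from the convergence of the variance. Let $|S|\ge2$, take $A>0$, and suppose that $D>4A$. Define $h$ on $\mathbb T$ by $h(D/4+x)=x$ for $|x|\le A$, and by $h=0$ elsewhere. The sum $\sum_{k\in S}\beta_{S,k}\xi_k$ depends only on the differences of the $\xi_k$. Writing $\bar\xi_S$ for their average, we get
\[
V(S)\le\E\Bigl\{\bar\xi_S+h\Bigl(L\sum_{k\in S}\beta_{S,k}\xi_k\Bigr)\Bigr\}^2\to\E\{\bar X_S+h(D/4+W_S)\}^2.
\]
Here we used \eqref{eq:sum}, \eqref{eq:weak}, the bounded fourth moments, and the fact that $W_S$ has a density.

If $|W_S|\le A$, the last expression in braces equals $X_S+\kappa\sum_kZ_{S,k}$. Otherwise $|h|\le|W_S|$. The limit is therefore at most
\begin{equation}\label{eq:recover}
\frac1{v(S)}+|S|\kappa^2+\E\bigl\{(|\bar X_S|+|W_S|)^2\ind_{\{|W_S|>A\}}\bigr\}.
\end{equation}
Choose $\kappa$ small and then $A$ large. Then \eqref{eq:recover} is less than $1/v(S)+\epsilon/2$ for every $S$ and every $D>4A$.

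\paragraph{Step 4: the bound on $B(S)$.}
For $j=0,1,2$, $\bm y\in\R^S$ and phases $\bm\varphi=(\bm\varphi_k)_{k\in S}$, put
\begin{align*}
q_{j,L}(\bm y,\bm\varphi)&=\int\theta^j\phi_{1/a_0}(\theta)\prod_{k\in S}f_k(y_k-\theta,\bm\varphi_k-L\bm\beta_k\theta)\,d\theta,\\
q_j(\bm y,\bm\varphi)&=\int\!\!\int_{\mathbb H}\theta^j\phi_{1/a_0}(\theta)\prod_{k\in S}f_k(y_k-\theta,\bm\varphi_k-\bm u_k)\,d\bm u\,d\theta.
\end{align*}
Set $\Psi_L=q_{2,L}-q_{1,L}^2/q_{0,L}$ and $\Psi=q_2-q_1^2/q_0$. By Bayes' formula,
\[
B(S)=\{1+o(1)\}\int\Psi_L\bigl(\bm y,(L\bm\beta_ky_k)_{k\in S}\bigr)\,d\bm y.
\]

Lemma~\ref{lem:weyl} gives $q_{j,L}\to q_j$ pointwise. For fixed $\bm y$, the convergence is uniform in $\bm\varphi$ by the gradient bound in \eqref{eq:dom}. Since $q_0$ is positive and continuous, $\sup_{\bm\varphi}|\Psi_L-\Psi|\to0$ for each $\bm y$. Both $\Psi_L$ and $\Psi$ lie between zero and a constant times the integrable function
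\[
\bm y\mapsto\int\theta^2\phi_{1/a_0}(\theta)\prod_{k\in S}\phi_{\alpha_k^2}(y_k-\theta)\,d\theta.
\]
We may therefore replace $\Psi_L$ by $\Psi$. A second application of Lemma~\ref{lem:weyl}, now in $\bm y$ and with the whole torus, gives
\[
B(S)\to\int\!\!\int\Psi(\bm y,\bm\varphi)\,d\bm\varphi\,d\bm y
=\mmse\bigl(\theta\mid(\theta+X_k,\ \bm C_k+\bm U_k)_{k\in S}\bigr),
\]
where $\bm U$ is uniform on $\mathbb H$ and independent of all other variables.

The blocks $(U_{T,k})_{k\in T}$ are independent across $T$. Condition on all variables except $\bm U$. If $T\not\subseteq S$, the observed phases $C_{T,k}+U_{T,k}$, $k\in T\cap S$, are independent and uniform. If $T\subseteq S$, they are uniform subject to their sum, which by \eqref{eq:sum} is
\[
\frac D4+(\theta+X_T)-\frac1{|T|}\sum_{k\in T}(\theta+X_k)+\kappa\sum_{k\in T}Z_{T,k}.
\]
So the limiting observations can be generated from $(\theta+X_T)_{\varnothing\ne T\subseteq S}$ and independent randomness. By \eqref{eq:ideal},
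\begin{equation}\label{eq:hide}
\lim_{L\to\infty}B(S)\ge\frac1{a_0+v(S)}.
\end{equation}

\paragraph{Step 5: exact moments and sampling noise.}
Choose positive numbers $w_L\to0$ so slowly that $\E\xi_k=o(w_L)$ and $\E\xi_k^2-\alpha_k^2=o(w_L)$. Mix the law of $\xi_k$ with a normal law of weight $w_L$, chosen so that the mixture $G_k$ has mean zero and variance $\alpha_k^2$. For large $L$ this normal law exists, and it tends to $N(0,\alpha_k^2)$. By Lemma~\ref{lem:tv}, mixing changes $V(S)$ and $B(S)$ by $o(1)$.

Thus \eqref{eq:goal} holds for large $L$. The Kolmogorov distance from $G_k$ to $N(0,\alpha_k^2)$ tends to zero by \eqref{eq:weak}, and the tails are sub-Gaussian by \eqref{eq:dom}. Fix a large $L$. Since $G_k$ has a density, its convolution with $N(0,t_k)$ tends to $G_k$ in total variation as $t_k\to0$. By Lemma~\ref{lem:tv}, \eqref{eq:goal} persists when all the $t_k$ are small enough. This proves (ii).

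Any $v\in\mathcal C_m$ is the limit of $v(S)+c|S|$ as $c\downarrow0$, and (ii) applies to these functions. Together with (i) and Lemma~\ref{lem:basic}, this proves the statement about the closure.

\subsubsection*{Part (iii)}

Apply \eqref{eq:fs} to a set of size $j\ge2$, with weight $1/(j-1)$ on each subset of size $j-1$. This gives $v_j/j\ge v_{j-1}/(j-1)$. Conversely, if $v_j/j$ is nondecreasing, then $v$ is a nonnegative combination of the functions $|S|\ind_{\{|S|\ge q\}}$, which lie in $\mathcal C_m$ by Lemma~\ref{lem:basic}.

To obtain a common law, take $M>m$ and put $v_j=jv_m/m$ for $m<j\le M$. This defines a member of $\mathcal C_M$. Carry out Steps 1 and 2 for it, and call the resulting $M$ laws the types. Each $\xi_k$, $k\le m$, is drawn by choosing a uniformly random type $r_0(k)$ and then sampling from that type. The $m$ types are distinct with probability at least $1-m^2/M$. Conditioning on the types and using \eqref{eq:hide}, we get
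\[
\liminf_{L\to\infty}B(S)\ge\frac{1-m^2/M}{a_0+v(S)}.
\]

For $V(S)$, let $|S|\ge2$. For each injection $r:S\to[M]$, put
\[
J_r=L\sum_{k\in S}\beta_{r(S),r(k)}\,\xi_k\pmod D.
\]
Let $\widehat h$ be $\sum_rh(J_r)$ clipped to $[-A,A]$. It depends only on the differences of the $\xi_k$, so $V(S)\le\E(\bar\xi_S+\widehat h)^2$.

Condition on distinct types, and consider $r\ne r_0$ on $S$. Suppose that $r(k)\ne r_0(k)$ and $r(S)\ne\{r(k),r_0(k)\}$ for some $k$. By \eqref{eq:relations}, $\beta_{r(S),r(k)}$ and the entries of $\bm\beta_{r_0(k)}$ are then rationally independent. By Lemma~\ref{lem:weyl}, the $k$th term of $J_r$ is asymptotically uniform on $\mathbb T$. It is independent of the other terms, so the probability that $h(J_r)\ne0$ tends to $2A/D$.

If there is no such $k$, then $|S|=2$ and $r$ exchanges the two true types. In that case $J_r=-J_{r_0}$. By \eqref{eq:sum}, the limiting probability that $h(J_r)\ne0$ is at most that of $|W_{r_0(S)}|\ge D/2-A$.

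Consequently, for fixed $M$ and $A$, the types are distinct and $\widehat h=h(J_{r_0})$ outside an event whose limiting probability is at most $m^2/M+o(1)$ as $D\to\infty$. Off this event, the limiting contribution to the risk is at most \eqref{eq:recover}. That bound does not depend on $M$, because the law of $(\bar X_T,W_T)$ depends only on $|T|$, $v_1$, $v_{|T|}$ and $\kappa$. On the event, the loss is at most $(|\bar\xi_S|+A)^2$, whose limiting second moment depends on neither $M$ nor $D$. The Cauchy--Schwarz inequality controls this contribution.

We now choose $\kappa$, $A$, $M$, $D$ and $L$, in this order, to obtain \eqref{eq:goal}. Step 5 applies to the common law without change. \qed

\subsection{Proof of Theorem \ref{thm:cone}}

\paragraph{At most three sources.}
Lemma~\ref{lem:basic} gives one inclusion. For the other, let $\mathcal A$ be an upward closed family whose members all contain one source $k$. Its indicator lies in $\mathcal C_m$, as the choice $\bm s_T=\ind_{\{T\in\mathcal A\}}\bm e_k$ shows. We prove that these finitely many indicators generate every nonnegative $v$ with $v(\varnothing)=0$ that satisfies \eqref{eq:fs}.

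The additive function $\sum_{k\in S}v(\{k\})$ is a nonnegative combination of them. Put $w(S)=v(S)-\sum_{k\in S}v(\{k\})$. For $m\le2$, this is a nonnegative multiple of the indicator of $\{[m]\}$. For $m=3$, \eqref{eq:fs} gives
\[
0\le w(kl)\le w(123),\qquad w(12)+w(13)+w(23)\le2w(123).
\]
The polytope $\{\bm x\in[0,1]^3:x_1+x_2+x_3\le2\}$ is the convex hull of the binary vectors with at most two ones. So $w$ is a nonnegative combination of indicators of families that consist of $\{1,2,3\}$ and at most two pairs. Each such family has a common source.

\paragraph{The inequality \eqref{eq:new}.}
The vector $\bm s_{24}$ has no component in $H_1$, and $\bm s_{13}$ has none in $H_2$. By \eqref{eq:pyth},
\begin{align*}
v(12)&\le\|\bm s_{12}-\bm s_{24}\|^2+\|\bm s_{12}-\bm s_{13}\|^2\\
&\le2\{2v(124)-v(12)-v(24)\}+2\{2v(123)-v(12)-v(13)\},
\end{align*}
which is \eqref{eq:new}. The function $\min(|S\cap\{1,4\}|,|S\cap\{2,3\}|)$ satisfies \eqref{eq:fs}, being a minimum of additive functions. For this function the left side of \eqref{eq:new} is $9$ and the right side is $8$.

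\paragraph{Failure of polyhedrality.}
Let $m\ge4$, and consider the linear functionals
\[
x(v)=2v(124)-v(12)-v(24),\qquad y(v)=v(12)+v(13)-v(123).
\]
If $v\in\mathcal C_m$ and $x(v)=0$, then \eqref{eq:pyth} gives $\bm s_{12}=\bm s_{124}=\bm s_{24}$. This vector lies in $H_2$ and is orthogonal to $\bm s_{13}$. Therefore $y(v)=-\|\bm s_{123}-\bm s_{12}-\bm s_{13}\|^2\le0$. So the image of $\mathcal C_m$ under $(x,y)$ does not contain $(0,1)$.

Now take orthonormal vectors $\bm e_1\in H_1$ and $\bm e_2,\bm f\in H_2$, and let $\varepsilon>0$. Attach the vector $\bm e_1$ to the pair $\{1,3\}$, the vector $\bm e_2$ to $\{2,4\}$, and $\bm e_2+\varepsilon(\bm e_1+\bm f)$ to $\{1,2\}$. Let $\bm s_S$ be the projection of $\bm e_1+\bm e_2-\bm f$ onto the span of the vectors attached to pairs contained in $S$. These spans increase with $S$, so \eqref{eq:cone} holds with $v(S)=\|\bm s_S\|^2$. We find
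\[
v(13)=v(24)=v(124)=1,\qquad v(12)=\frac1{1+2\varepsilon^2},\qquad v(123)=1+\frac{(1-\varepsilon)^2}{1+\varepsilon^2}.
\]
Thus $x(v)=O(\varepsilon^2)$ and $y(v)=2\varepsilon+O(\varepsilon^2)$. Dividing $v$ by $2\varepsilon$ shows that $(0,1)$ is in the closure of the image. A linear image of a polyhedral cone is closed, so $\mathcal C_m$ is not polyhedral. \qed

\subsection{Proof of Corollary \ref{cor:access}}

Take $\sigma_k=1$, no spikes, $\alpha_K=0$ and $t_K=\rho^6$. With balanced classes, any $t_k>0$ is obtained by letting $p/n_k\to t_k/4$. By Lemma~\ref{lem:basic},
\[
v(S)=|S|\bigl(\rho^{-6}+\ind_{\{S\in\mathcal A\}}\bigr)
\]
belongs to $\mathcal C_m$, and $v(\{k\})=\rho^{-6}$ for every $k$. Apply Theorem~\ref{thm:value}(ii) with accuracy $\rho^{-6}$, and take $t_1=\dots=t_m=t_0$. For a threshold family, use part (iii).

By Theorem~\ref{thm:minimax}, the limiting minimax error is $\Phi(-\sqrt{\Delta(a(S))}/2)$, where
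\[
\Delta(a)=\rho^2-\frac1{\rho^{-2}+\rho^{-6}+a}\le\rho^4(\rho^{-6}+a).
\]
If $S\in\mathcal A$, then $a(S)\ge1$, so $\Delta(a(S))\ge\rho^2-1$. If $S\notin\mathcal A$, then $a(S)\le(m+1)\rho^{-6}$, so $\Delta(a(S))\le(m+2)\rho^{-2}$. The same bound holds for TLDA, because $a_\lin([m])\le m\rho^{-6}$. It remains to take $\rho$ large. \qed

\subsection{Proof of Proposition \ref{prop:spikes}}

For Gaussian data, the sample means are independent of the within-class sample covariance matrices. Define $\mathbb Q$ as in Appendix~\ref{app:minimax}, with $\bm\theta=\sqrt p\,\bar{\bm\mu}$, changing only the laws of the source mean differences. The proof of \eqref{eq:contig} did not use the law of $\bm O$, so it suffices to work under $\mathbb Q$.

Both directions have the form
\[
\widehat{\bm d}=\widehat{\bm d}_0+w_0\widehat{\bm\Sigma}^{-1}\bm e/\sqrt p,\qquad
\widehat{\bm d}_0=\widehat{\bm\Sigma}^{-1}(w_0\bar{\bm\mu}+w_K\widehat{\bm\mu}_K),
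\]
where $\bm e$ has i.i.d.\ centered coordinates with bounded fourth moments. The vector $\bm e$ is independent of $\widehat{\bm\Sigma}$, $\bm\delta_K$ and the target noise. For TLDA-O, $\mathrm{Var}(e_1)\to1/a_\lin([m])$. For the modified rule, we compute Pitman's estimator with the noise variances $\widehat t_k$. Then $\mathrm{Var}(e_1)\to V([m])$ by Lemma~\ref{lem:tv}.

For any vector $\bm u$ independent of $\bm e$ with $\|\bm u\|=O_p(1)$, we have $\bm u^\top\bm e/\sqrt p=o_p(1)$. The target class means are at distance $O_p(1)$ from the sample midpoint, so $\bm e$ contributes $o_p(1)$ to each numerator in \eqref{eq:err}. The matrix $\widehat{\bm\Sigma}^{-1}\bm\Sigma\widehat{\bm\Sigma}^{-1}-\sigma^{-2}\bm I_p$ has bounded rank and bounded norm. Hence
\[
\widehat{\bm d}^\top\bm\Sigma\widehat{\bm d}=\widehat{\bm d}_0^\top\bm\Sigma\widehat{\bm d}_0+\frac{w_0^2}{\sigma^2}\mathrm{Var}(e_1)+o_p(1).
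\]
Subtracting this expansion for the two rules proves the claim. \qed

\end{document}
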